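# A Short Proof of Convergence of Implicit and Explicit Methods for Systems of Variational Inequalities and Zeros of Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Al-Mezel, and Ansari proved that an implicit scheme and an explicit scheme converge strongly to a zero of an accretive operator that also solves a system of variational inequalities, provided that such a point exists. Their setting is a closed subspace that is a sunny nonexpansive retract of a uniformly convex and 2-uniformly smooth Banach space. We give short, self-contained proofs of both convergence theorems in the same setting. The proofs use no Banach limits, demiclosedness principle, auxiliary lemma on real sequences, or earlier convergence theorem beyond the contraction principle. For the explicit scheme, they also dispense with weak continuity of the duality mapping and with summability of the parameter differences.

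## 1. Introduction and Preliminaries

In what follows, $X$ is a real Banach space that is uniformly convex and 2-uniformly smooth, and $\to$ means convergence in norm. Such a space is reflexive. Its normalized duality mapping $J$, characterized by $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$, is single-valued, odd, and uniformly continuous on bounded sets [1]. The *2-uniformly smooth constant* $\kappa$ is the constant in the inequality [2]

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x)\rangle+2\kappa^2\|y\|^2,\qquad x,y\in X. \tag{1}$$

After rescaling, uniform convexity says that for all $R,\eta>0$ there is $c>0$ such that

$$\|a\|,\|b\|\le R,\quad \|a-b\|\ge\eta\quad\Longrightarrow\quad \Big\|\frac{a+b}{2}\Big\|\le\max\{\|a\|,\|b\|\}-c. \tag{2}$$

Let $C\subset X$ be nonempty, closed, and convex, with $C\pm C\subset C$. Thus $C$ is a closed linear subspace, and we exclude the trivial case $C=\{0\}$. A retraction $\Pi_C$ of $X$ onto $C$ is *sunny* if $\Pi_C(\Pi_Cx+t(x-\Pi_Cx))=\Pi_Cx$ for all $x\in X$ and $t\ge0$. A bounded linear operator $V:C\to C$ is *$\bar\gamma$-strongly positive* if

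$$\langle Vx,J(x)\rangle\ge\bar\gamma\|x\|^2,\qquad \|aI-bV\|=\sup_{y\in C,\ \|y\|\le1}|\langle(aI-bV)y,J(y)\rangle| \tag{3}$$

for all $x\in C$, $a\in[0,1]$, and $b\in[-1,1]$.

An operator $A\subset X\times X$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. Its resolvents $J_r=(I+rA)^{-1}$, $r>0$, are then single-valued and have fixed point set $A^{-1}0$. A mapping $B:C\to X$ is *$\nu$-inverse-strongly accretive* if $\langle Bx-By,J(x-y)\rangle\ge\nu\|Bx-By\|^2$ for all $x,y\in C$.

For two such mappings $B_1,B_2$, Cai and Bu [3] studied the problem of finding $x^*,y^*\in C$ with

$$\langle\mu_1B_1y^*+x^*-y^*,J(x-x^*)\rangle\ge0,\qquad \langle\mu_2B_2x^*+y^*-x^*,J(x-y^*)\rangle\ge0 \tag{4}$$

for every $x\in C$. The first components of its solutions form the fixed point set $\Omega$ of

$$G=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2),$$

where $\Pi_C$ is sunny and nonexpansive. Like Ceng, Al-Mezel, and Ansari [4], we take $\Omega=\operatorname{Fix}(G)$ as the definition.

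**Assumption 1.** The space $X$ and the set $C$ are as above, and the following hold.

(a) $\Pi_C$ is a sunny nonexpansive retraction of $X$ onto $C$.

(b) $A$ is accretive and $\overline{\operatorname{dom}A}\subset C\subset\bigcap_{r>0}\operatorname{ran}(I+rA)$.

(c) $B_i:C\to X$ is $\nu_i$-inverse-strongly accretive and $0<\mu_i<\nu_i/\kappa^2$, for $i=1,2$.

(d) $\Delta=\Omega\cap A^{-1}0$ is nonempty.

(e) $V:C\to C$ is bounded, linear, and $\bar\gamma$-strongly positive, with $\bar\gamma>1$.

(f) $F,f:C\to C$ are Lipschitzian.

The main results of [4], Theorems 18 and 21, state that the schemes (10) and (14) below converge to the unique solution of

$$p\in\Delta,\qquad \langle(V-I)p,J(p-u)\rangle\le0\quad\text{for all }u\in\Delta. \tag{5}$$

The hypotheses of either theorem imply Assumption 1. Only the Lipschitz continuity of $F$ needs checking. In [4], $F$ is $\lambda$-strictly pseudocontractive and $\alpha$-strongly accretive. These two conditions read

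$$\lambda\|(I-F)x-(I-F)y\|^2\le\langle(I-F)x-(I-F)y,J(x-y)\rangle\le(1-\alpha)\|x-y\|^2, \tag{6}$$

so $I-F$, and hence $F$, is Lipschitzian.

The model for implicit schemes in Banach spaces is Reich's theorem [5]. Morales [6] proved it using asymptotic centers, a notion due to Edelstein [7]. Kohlenbach and Sipoş [8] exploited the uniqueness of these centers in uniformly convex spaces. Shioji and Takahashi [9] showed how an implicit path controls an explicit iteration.

The closest work on the explicit side concerns the strongly nonexpansive mappings of Bruck and Reich [10]. For such mappings and sequences of them, Saejung [11] and Aoyama and Toyoda [12] proved convergence of Halpern's iteration without summability of the step-size differences. Viscosity and hybrid steepest-descent methods were reduced to Halpern's iteration by Suzuki [13] and, in Hilbert space, by Aoyama and Kimura [14]. The route through [12] depends on Reich's theorem and on the sequence lemmas of Maingé [15] and Xu [16].

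Our aim is to prove both theorems of [4] directly, using none of these results. There are two main simplifications. For the implicit scheme, a single comparison shows that the asymptotic radius of the whole path is zero. For the explicit scheme, we examine only the indices at which a desired one-step estimate fails, and show that there are finitely many.

We put

$$D=V-I,\qquad \delta=\frac{\bar\gamma-1}{2},\qquad T_r=J_rG:C\to C,$$

so that $\langle Dx,J(x)\rangle\ge2\delta\|x\|^2$ on $C$. Both schemes are built from the self-mappings of $C$ given by

$$\Phi_{s,t,r}\,x=(I-sD)T_rx+st\big(f(x)-F(T_rx)\big). \tag{7}$$

Two lemmas are needed. The first adapts the composition argument of [10]; see [17] for its extension to sequences of mappings.

**Lemma 2.** *Under Assumption 1, each $T_r$ is nonexpansive and $\operatorname{Fix}(T_r)=\Delta$. Moreover, let $u\in\Delta$, let $\{y_k\}\subset C$ be bounded, and let $r_k\ge\varepsilon>0$. If $\|y_k-u\|-\|T_{r_k}y_k-u\|\to0$, then*

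$$y_k-T_{r_k}y_k\to0\qquad\text{and}\qquad y_k-T_\varepsilon y_k\to0.$$

*Proof.* Let $S$ be one of the five factors of $T_r$, and write $a=x-y$ and $b=Sx-Sy$. If $S=I-\mu_iB_i$, then (1) gives

$$\|b\|^2\le\|a\|^2-2(\nu_i/\mu_i-\kappa^2)\|a-b\|^2, \tag{8}$$

where $\nu_i/\mu_i-\kappa^2>0$. If $S=\Pi_C$ or $S=J_r$, then

$$\|b\|\le\Big\|\frac{a+b}{2}\Big\|. \tag{9}$$

For $\Pi_C$, this follows from nonexpansiveness and $\Pi_Cx=\Pi_C(\frac12(x+\Pi_Cx))$. For $J_r$, accretivity gives $\langle a-b,J(b)\rangle\ge0$, so $\|b\|^2\le\langle\frac12(a+b),J(b)\rangle$.

Thus every factor is nonexpansive. Also, by (8), or by (9) and (2), if $a$ stays bounded and $\|a\|-\|b\|\to0$, then $a-b\to0$. This holds even when $r$ varies.

Now apply the factors of $T_{r_k}$ successively to $y_k$ and to $u$, and put $v_k=T_{r_k}y_k$. Recall that $Gu=u=J_{r_k}u$. The five decreases in distance are nonnegative, and their sum $\|y_k-u\|-\|v_k-u\|$ tends to zero. Hence each tends to zero. Adding the relations $a-b\to0$ for the first four factors gives $y_k-Gy_k\to0$. The fifth gives $Gy_k-v_k\to0$.

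It follows that $y_k-v_k\to0$. Taking constant sequences shows that $\operatorname{Fix}(T_r)\subset\Delta$, and the reverse inclusion is clear. Finally, $(Gy_k-v_k)/r_k\in Av_k$, so $v_k=J_\varepsilon\big(v_k+\frac{\varepsilon}{r_k}(Gy_k-v_k)\big)$. Therefore

$$\|T_\varepsilon y_k-v_k\|\le(1-\varepsilon/r_k)\|Gy_k-v_k\|\to0.\qquad\square$$

**Lemma 3.** *Under Assumption 1, there is $t_0>0$ such that, whenever $0<s\le\|V\|^{-1}$, $0\le t\le t_0$, and $r>0$, the mapping $\Phi_{s,t,r}$ is a $(1-\delta s)$-contraction. It leaves invariant every closed ball of $C$ with center $u\in\Delta$ and radius*

$$R\ge(\|Du\|+\|f(u)-F(u)\|)/\delta.$$

*Proof.* For unit vectors $x\in C$, we have $0\le\langle(I-sV)x,J(x)\rangle\le1-s\bar\gamma$. Thus (3) yields

$$\|I-sD\|\le\|I-sV\|+s\le1-2\delta s.$$

Choose $t_0\in(0,1]$ with $t_0(\operatorname{Lip}f+\operatorname{Lip}F)\le\delta$. The contraction estimate then follows from (7). The ball is invariant because $\|\Phi_{s,t,r}u-u\|\le\delta sR$. $\square$

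## 2. The Implicit Scheme and Its Convergence

We begin with the implicit scheme. Its proof also supplies the one inequality, (11), that the explicit scheme will require.

**Theorem 4.** *Let Assumption 1 hold and fix $r>0$. Suppose that $0<\theta_t\le\|V\|^{-1}$ and $\theta_t\to0$ as $t\downarrow0$. For all sufficiently small $t>0$, the equation*

$$x_t=(I-\theta_tV)J_rGx_t+\theta_t\big[J_rGx_t-t\big(F(J_rGx_t)-f(x_t)\big)\big] \tag{10}$$

*has a unique solution $x_t\in C$. Problem (5) has a unique solution $p$, and $x_t\to p$ as $t\downarrow0$. Furthermore,*

$$\limsup_{k\to\infty}\langle Dp,J(p-z_k)\rangle\le0 \tag{11}$$

*for every bounded sequence $\{z_k\}\subset C$ with $z_k-T_rz_k\to0$.*

*Proof.* Write $T=T_r$. Equation (10) says that $x_t=\Phi_{\theta_t,t,r}x_t$. By Lemma 3 and the contraction principle, $x_t$ exists uniquely and stays bounded for small $t$. We have

$$x_t-Tx_t=-\theta_td_t,\qquad\text{where}\quad d_t=DTx_t-t\big(f(x_t)-F(Tx_t)\big).$$

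Hence $x_t-Tx_t\to0$ and $d_t-Dx_t\to0$. Since $T$ is nonexpansive, $\langle(x_t-Tx_t)-(z-Tz),J(x_t-z)\rangle\ge0$, and so

$$\theta_t\langle d_t,J(x_t-z)\rangle\le\|z-Tz\|\,\|x_t-z\|,\qquad z\in C. \tag{12}$$

The function $\rho(z)=\limsup_{t\downarrow0}\|x_t-z\|$ is continuous, convex, and coercive. By reflexivity it has a minimizer $p$ on $C$. The minimizer is unique, since (2) would give a smaller value at the midpoint of two distinct ones. From $x_t-Tx_t\to0$ we get $\rho(Tp)\le\rho(p)$. Thus $Tp=p$, that is, $p\in\Delta$.

Taking $z=p$ in (12) gives $\langle Dx_t,J(x_t-p)\rangle\le o(1)$, and therefore

$$\langle Dp,J(x_t-p)\rangle\le-2\delta\|x_t-p\|^2+o(1).$$

For $0<s<1/(4\delta)$, compare $p$ with $p-sDp\in C$. By minimality and (1),

$$\rho(p)^2\le\rho(p-sDp)^2\le(1-4\delta s)\rho(p)^2+2\kappa^2s^2\|Dp\|^2. \tag{13}$$

Thus $2\delta\rho(p)^2\le\kappa^2s\|Dp\|^2$ for all small $s>0$. Hence $\rho(p)=0$, which means that $x_t\to p$.

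Let $\{z_k\}$ be as in the statement. For each fixed $t$, (12) gives

$$\limsup_{k\to\infty}\langle d_t,J(x_t-z_k)\rangle\le0.$$

As $t\downarrow0$, these pairings tend to $\langle Dp,J(p-z_k)\rangle$ uniformly in $k$, because $d_t\to Dp$ and $J$ is uniformly continuous on bounded sets. This proves (11).

Constant sequences in $\Delta$ now give (5). If $q$ also solves (5), adding the two inequalities yields $2\delta\|p-q\|^2\le\langle D(p-q),J(p-q)\rangle\le0$, so $q=p$. $\square$

*Remark 5.* Taking $r=r_n$ gives [4, Theorem 18], with a limit independent of $n$. The proof in [4] uses Banach limits, the fixed point property for nonexpansive mappings, and a Minty-type lemma. Both that proof and Morales's proof of Reich's theorem (see [8, Section 3]) extract convergent subsequences and then compare their limits. Estimate (13) gives convergence of the whole path at once.

*Remark 6.* Convergence concerns only small $t$, but [4] introduces the path for $0<t<(2-\bar\gamma)/(\gamma_0-\beta)$. There $\gamma_0=1-\sqrt{(1-\alpha)/\lambda}$, and $f$ satisfies $\langle f(x)-f(y),J(x-y)\rangle\le\beta\|x-y\|^2$ with $0<\beta<\gamma_0$. For completeness, we consider solvability under these additional hypotheses.

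(a) Equation (10) is uniquely solvable whenever $t\le1$. By (6), $I-tF$ is $(1-t\gamma_0)$-Lipschitzian. Hence the Lipschitzian mapping $H=I-\Phi_{\theta_t,t,r}$ satisfies $\langle Hx-Hy,J(x-y)\rangle\ge2\delta\theta_t\|x-y\|^2$. By (1), $I-sH$ is a contraction for small $s>0$, so $H$ has exactly one zero.

(b) For $t>1$ in that interval, a solution need not exist. Take $X=C=\mathbb R$, $A=B_2=0$, $B_1=F=I$, $\mu_1=3/2$, $V=\frac32I$, $f\equiv1$, $\alpha=\lambda=4/5$, and $\beta=2/5$. The interval is $(0,5)$, and for $t=4$ and $\theta_t=2/3$, equation (10) becomes $x_t=x_t+8/3$.

## 3. The Explicit Scheme and Its Convergence

We now deduce convergence of the explicit scheme from (11) and the two lemmas.

**Theorem 7.** *Let Assumption 1 hold. Let $r_n\ge\varepsilon>0$, $\alpha_n,\lambda_n\in[0,1]$, and $\beta_n\in(0,1]$ satisfy*

(i) $\lambda_n\to0$;

(ii) $\beta_n\to0$ *and* $\sum_n\beta_n=\infty$.

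*Then, for every $x_0\in C$, the sequence $\{x_n\}$ defined by*

$$\begin{aligned}y_n&=\alpha_nx_n+(1-\alpha_n)J_{r_n}Gx_n,\\ x_{n+1}&=(I-\beta_nV)J_{r_n}Gy_n+\beta_n\big[J_{r_n}Gy_n-\lambda_n\big(F(J_{r_n}Gy_n)-f(y_n)\big)\big]\end{aligned} \tag{14}$$

*converges strongly to the unique solution $p$ of (5).*

*Proof.* Theorem 4, with $r=\varepsilon$ and $\theta_t=t$ for small $t$, provides $p$ and (11). Write $\Phi_n=\Phi_{\beta_n,\lambda_n,r_n}$, so that $x_{n+1}=\Phi_ny_n$. After discarding finitely many indices, we may assume that Lemma 3 applies to every $\Phi_n$. Since $\|y_n-p\|\le\|x_n-p\|$, both sequences stay in a ball about $p$. Consequently (7) and $\beta_n\to0$ give

$$x_{n+1}-T_{r_n}y_n\to0. \tag{15}$$

Put

$$a_n=\|x_n-p\|^2,\qquad c_n=\big\langle Dp-\lambda_n(f(p)-F(p)),\,J(p-x_{n+1})\big\rangle.$$

Pairing $x_{n+1}-p=(\Phi_ny_n-\Phi_np)+(\Phi_np-p)$ with $J(x_{n+1}-p)$ gives $a_{n+1}\le(1-\delta\beta_n)\sqrt{a_na_{n+1}}+\beta_nc_n$. Since $2\sqrt{a_na_{n+1}}\le a_n+a_{n+1}$, we obtain

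$$a_{n+1}\le(1-\delta\beta_n)a_n+2\beta_nc_n. \tag{16}$$

Fix $\eta>0$. We claim that, for all large $n$,

$$a_{n+1}-\eta\le(1-\delta\beta_n)(a_n-\eta). \tag{17}$$

Suppose that this fails on an infinite set $N$ of indices. For $n\in N$, we then have $a_n-a_{n+1}<\delta\beta_na_n$ and, by (16), $c_n>\delta\eta/2$. The first of these inequalities and (15) show that, along $N$,

$$0\le\|y_n-p\|^2-\|T_{r_n}y_n-p\|^2\le a_n-a_{n+1}+o(1)\le\delta\beta_na_n+o(1)\to0.$$

The difference of the unsquared norms therefore also tends to zero, so Lemma 2 applies along $N$. Together with (15), it gives $x_{n+1}-y_n\to0$ and $y_n-T_\varepsilon y_n\to0$. Hence $x_{n+1}-T_\varepsilon x_{n+1}\to0$ along $N$. Now (11) and $\lambda_n\to0$ imply $\limsup_{n\in N}c_n\le0$. This contradicts $c_n>\delta\eta/2$ and proves the claim.

By (ii), $\prod_{n\ge m}(1-\delta\beta_n)=0$ for every $m$. Iterating (17) thus gives $\limsup_na_n\le\eta$. Since $\eta$ was arbitrary, $x_n\to p$. $\square$

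*Remark 8.* Theorem 7 contains [4, Theorem 21]. The following hypotheses of that theorem were not used:

(a) weak sequential continuity of $J$;

(b) the condition $\sum_n(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|r_{n+1}-r_n|)<\infty$;

(c) the requirement that $\alpha_n$ stay away from $0$ and $1$;

(d) the bound $\bar\gamma<2$, and all conditions on $F$ and $f$ beyond Lipschitz continuity.

For Halpern and viscosity iterations, results free of conditions like (a) and (b) are already in [12]. Our contribution is chiefly the shorter proof.

*Remark 9.* The proof of Theorem 7 differs from the earlier arguments in the following respects.

(a) In [4], one first proves that $x_{n+1}-x_n\to0$, then repeats the residual estimates of the implicit case, and finally applies the demiclosedness principle. Here Lemma 2 is needed only along the exceptional set $N$, and (11) replaces demiclosedness.

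(b) In [12, Lemma 3.3], the residual argument is run twice: first with Maingé's lemma, to show that the distances to the target converge, and then with Xu's lemma, to show that their limit is zero. The viscosity case needs a further comparison with an auxiliary iteration. The idea of testing only indices at which the distance almost fails to decrease comes from [15]; see also the criterion of Saejung and Yotkaew [18]. Selecting these indices as the failures of (17) removes both sequence lemmas and the second pass, and working directly with $\Phi_n$ removes the auxiliary iteration.

## References

[1] C. Chidume, *Geometric Properties of Banach Spaces and Nonlinear Iterations*, vol. 1965 of Lecture Notes in Mathematics, Springer, London, 2009.

[2] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.

[3] G. Cai and S. Bu, "Convergence analysis for variational inequality problems and fixed point problems in 2-uniformly smooth and uniformly convex Banach spaces," *Mathematical and Computer Modelling*, vol. 55, pp. 538–546, 2012.

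[4] L.-C. Ceng, S. A. Al-Mezel, and Q. H. Ansari, "Implicit and explicit iterative methods for systems of variational inequalities and zeros of accretive operators," *Abstract and Applied Analysis*, vol. 2013, Article ID 631382, 19 pages, 2013.

[5] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 75, pp. 287–292, 1980.

[6] C. H. Morales, "Strong convergence theorems for pseudo-contractive mappings in Banach space," *Houston Journal of Mathematics*, vol. 16, 1990.

[7] M. Edelstein, "The construction of an asymptotic center with a fixed-point property," *Bulletin of the American Mathematical Society*, vol. 78, pp. 206–208, 1972.

[8] U. Kohlenbach and A. Sipoş, "The finitary content of sunny nonexpansive retractions," arXiv:1812.04940.

[9] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proceedings of the American Mathematical Society*, vol. 125, pp. 3641–3645, 1997.

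[10] R. E. Bruck and S. Reich, "Nonexpansive projections and resolvents of accretive operators in Banach spaces," *Houston Journal of Mathematics*, vol. 3, pp. 459–470, 1977.

[11] S. Saejung, "Halpern's iteration in Banach spaces," *Nonlinear Analysis*, vol. 73, pp. 3431–3439, 2010.

[12] K. Aoyama and M. Toyoda, "Approximation of common fixed points of strongly nonexpansive sequences in a Banach space," arXiv:1804.10757.

[13] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[14] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881.

[15] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[16] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

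[17] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Strongly nonexpansive sequences and their applications in Banach spaces," in *Fixed Point Theory and Its Applications*, pp. 1–18, Yokohama Publishers, Yokohama, 2008.

[18] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 742–750, 2012.
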